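\documentclass[letterpaper,10pt,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\ad}{ad}
\DeclareMathOperator{\dep}{dep}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cL}{\mathcal L}
\newcommand{\cM}{\mathcal M}
\newcommand{\cR}{\mathcal R}
\newcommand{\fg}{\mathfrak g}
\newcommand{\fI}{\mathfrak i}
\allowdisplaybreaks

\title{Solvability by quadratures of finite-dimensional quantum filters with imperfect detection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we ask when the diffusive filter of an $n$-level open quantum system with constant coefficients is a function of finitely many nested integrals of the measurement record. The integrands are smooth and the final function is only required to be Borel. Quantum non-demolition (QND) measurement is a known case. We give an explicit solution whenever the effective Hamiltonian and the coupling operators are block triangular, with the monitored operators scalar on the diagonal blocks. We then prove that this structure is necessary. This holds for each initial state, on the invariant subspace that it generates, under a spectral assumption covering Hermitian couplings, nilpotent couplings and heterodyne detection. It holds without that assumption if every channel is monitored and a solution is required for all initial states. Under the triangular structure, $2+\lceil\log_2 n\rceil$ levels of integration suffice. This bound is attained with one channel for every $n\geq2$ and every efficiency in $(0,1)$, while for perfect detection the sharp bound is smaller by one. For a single Hermitian coupling, a solution by quadratures exists if and only if the measurement is QND on the subspace generated by the initial state.
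\end{abstract}

\section{Introduction}
The state of a continuously observed quantum system, conditioned on the measurement record, obeys a nonlinear stochastic differential equation called the quantum filter \cite{BHJ,BG}. Estimation and feedback both rely on its solution. An explicit formula shows which features of the record determine the state, and it is the starting point of several reduced models, such as the projection filters of \cite{Gao,RAM,AMR}. It is therefore natural to ask for which systems such a formula exists.

Ramadan, Amini and Mason \cite[Theorem III.2]{RAM} considered one Hermitian coupling operator $L$ commuting with the Hamiltonian $H$. For any detection efficiency, they expressed the filter through exponentials of the time and of the integrated signal. Exponential formulas for QND populations also appear in \cite{BP}. For a qubit, Sarlette and Rouchon \cite{SR} showed that QND and fluorescence measurements are essentially the only ones which confine the state to a deterministic curve or surface. The most general results in this direction that we know of are those of Sarlette, Elouard and Rouchon \cite{SER}. They give a Lie rank test for confinement, and explicit solutions for commuting QND channels and for some oscillator and multipartite models. Linear bosonic systems are solved in \cite{WWD}. Related problems are the minimal linear reduction of a filter \cite{GPT} and the existence of finite-dimensional filters for a bosonic mode \cite{Emerson}. These works do not give a necessary and sufficient condition for an $n$-level filter to be solvable by quadratures.

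The link between quadratures and Lie algebras is classical. When the relevant algebra is solvable, solutions can be built from integrals and exponentials \cite{WN,Kunita}; see also \cite{Yamato,KL}. In nonlinear filtering, homomorphisms of the estimation algebra give obstructions to smooth realizations \cite{HM}. The quantum estimation algebra was introduced in \cite{AG} for perfect detection. With imperfect detection, it is an algebra of superoperators which in general does not reduce to an algebra of $n\times n$ matrices.

In this paper, we characterize solvability by quadratures directly in terms of the coupling operators and of $K=-iH-\frac12\sum_kL_k^\dagger L_k$. We allow several diffusive channels with constant coefficients, which may be non-Hermitian, non-commuting or unmonitored. Firstly, we solve the filter when $K$ and the $L_k$ are block triangular and the monitored $L_k$ are scalar on the diagonal blocks. The solution of \cite{RAM} is a block diagonal case. Secondly, we prove that this condition is necessary, either for each initial state on the subspace it generates, under a spectral assumption on the monitored operators, or for solvability from all initial states, when every channel is monitored. The proof uses the positivity of the evolution, and it excludes even formulas which are merely Borel in the integrals and valid at a single time. Thirdly, we determine how many levels of integration are needed. In the worst case this is $2+\lceil\log_2n\rceil$, one more than for perfect detection. The extremal systems diffuse in all directions of the state space, so they lie outside the confined models of \cite{SR,SER}.

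Section~\ref{sec:sys} describes the model and defines solvability by quadratures. Section~\ref{sec:exact} gives the explicit solutions. Section~\ref{sec:conv} contains the characterization (Theorem~\ref{thm:main}) and the sharpness of the depth bounds. Section~\ref{sec:ex} discusses examples, and Section~\ref{sec:concl} concludes.

{\bf Notation.} We write $\cA$ for the real space of Hermitian $n\times n$ matrices, $S\subset\cA$ for the density matrices, and $\cA(V)$ for the elements of $\cA$ with range in a subspace $V$. The matrix units are $E_{ab}$, the Frobenius norm is $\|\cdot\|_F$, and $\ad_X=[X,\cdot]$. For a matrix $X$ we set
\[
\cM_X\sigma=X\sigma+\sigma X^\dagger,\qquad \cJ_X\sigma=X\sigma X^\dagger .
\]
The map $X\mapsto\cM_X$ is a homomorphism of real Lie algebras with kernel $i\mathbb RI$, and $e^{s\cM_X}=\cJ_{e^{sX}}$ for real $s$.

\section{System description}\label{sec:sys}
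Let $H=H^\dagger$ and $L_1,\dots,L_m$ act on $\mathbb C^n$, and let $\eta_k\in[0,1]$ be the detection efficiencies. Channel $k$ is called \emph{monitored} if $\eta_k>0$. Set
\[
K=-iH-\frac12\sum_{k=1}^mL_k^\dagger L_k,\qquad
\cL=\cM_K+\sum_{k=1}^m\cJ_{L_k},\qquad
\cB_k=\sqrt{\eta_k}\,\cM_{L_k}\quad(k\geq1).
\]
The filter and the observations are given by
\begin{equation}\label{sme}
d\rho_t=\cL\rho_t\,dt+\sum_{k=1}^m\big(\cB_k\rho_t-\Tr(\cB_k\rho_t)\rho_t\big)dW^k_t,
\qquad dY^k_t=dW^k_t+\Tr(\cB_k\rho_t)\,dt,
\end{equation}
with $\rho_0\in S$ and independent Wiener processes $W^k$. The case $m=1$ is the model of \cite{RAM}. On a bounded time interval, $Y$ is a standard Wiener process under an equivalent measure \cite{BG}. We work under this measure, which does not affect almost sure statements.

We have $\rho_t=\tilde\rho_t/\Tr\tilde\rho_t$, where $\tilde\rho_t$ solves the Zakai equation. With the convention $Y^0_t=t$, its Stratonovich form is
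\begin{equation}\label{zakai}
d\tilde\rho_t=\sum_{k=0}^m\cB_k\tilde\rho_t\circ dY^k_t,\qquad
\cB_0=\cL-\frac12\sum_{k=1}^m\cB_k^2=\cM_{\hat K}+\sum_{k=1}^m(1-\eta_k)\cJ_{L_k},
\end{equation}
where $\hat K=K-\frac12\sum_k\eta_kL_k^2$. We write $\tilde\rho_t=\Phi_t\rho_0$. The linear map $\Phi_t$ is almost surely invertible.

A \emph{cascade of depth $r$} on $[0,T]$ is a process $x=(x^1,\dots,x^r)$ with finite-dimensional real blocks
\begin{equation}\label{cascade}
x^j_t=\sum_{k=0}^m\int_0^ta^j_k(s,x^1_s,\dots,x^{j-1}_s)\circ dY^k_s,\qquad j=1,\dots,r.
\end{equation}
Each $a^j_k$ is smooth on an open set which its argument almost surely does not leave. The blocks may have any size, and depth zero means that there is no block. It\^o integrals would give the same class.

We define $\dep(\rho_0)$ as the least $r$ such that
\begin{equation}\label{readout}
\rho_T=\Psi(x_T)\quad\text{almost surely}
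\end{equation}
for some $T>0$, some cascade of depth $r$ and some Borel map $\Psi$. All three may depend on $\rho_0$. If there is no such $r$, we set $\dep(\rho_0)=\infty$. The filter is \emph{solvable by quadratures} from $\rho_0$ if $\dep(\rho_0)<\infty$. The solution of \cite{RAM} has depth at most one.

A subspace of $\mathbb C^n$ is called \emph{invariant} if it is preserved by $K,L_1,\dots,L_m$. For $\tau\geq0$, we denote by $V(\tau)$ the smallest invariant subspace containing the range of $\tau$. If $V$ is invariant, every $\cB_k$ preserves $\cA(V)$. Our structural condition on an invariant subspace $V$ is the following.
\begin{itemize}
\item[(T)] There are invariant subspaces $0=V_0\subsetneq V_1\subsetneq\dots\subsetneq V_\ell=V$ such that every monitored $L_k$ acts as a scalar on every quotient $V_a/V_{a-1}$.
\end{itemize}
If all channels are monitored, (T) means that $K,L_1,\dots,L_m$ are simultaneously triangularizable on $V$, since $K$ can be triangularized on each quotient.

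Finally, let $\fg$ be the real Lie algebra generated by $\cB_0,\dots,\cB_m$, and let $\fI_0$ be its ideal generated by $\cB_1,\dots,\cB_m$. The derived algebras $\fI_{j+1}=[\fI_j,\fI_j]$ are ideals of $\fg$, and they stabilize at an ideal $\fI_\infty$. We will use the identity
\begin{equation}\label{comm}
[\cB_0,\cM_X]=\cM_{[K,X]}\qquad\text{if $X$ commutes with every $L_k$},
\end{equation}
which follows from \eqref{zakai}.

\section{Exact solution}\label{sec:exact}
We begin with a product formula. The construction is the classical one of Fer \cite{Fer}, Wei and Norman \cite{WN} and Kunita \cite{Kunita}, arranged along the derived series.

\begin{lemma}\label{lem:product}
If $\fI_r\rho_0\subset\mathbb R\rho_0$, there is a cascade $(\Theta_1,\dots,\Theta_r)$ with analytic coefficients and $\Theta_j\in\fI_{j-1}$ such that, for all $t\geq0$, the state $\rho_t$ is the normalization of
\begin{equation}\label{product}
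e^{t\cB_0}e^{\Theta_1(t)}\cdots e^{\Theta_r(t)}\rho_0 .
\end{equation}
In particular $\dep(\rho_0)\leq r$.
\end{lemma}
\begin{proof}
For $k\geq1$ put $C_{0,k}=e^{-t\cB_0}\cB_ke^{t\cB_0}\in\fI_0$, and define recursively
\[
\Theta_j(t)=\sum_{k=1}^m\int_0^tC_{j-1,k}\circ dY^k,\qquad
C_{j,k}=\Big(e^{-\ad_{\Theta_j}}-\int_0^1e^{-s\ad_{\Theta_j}}ds\Big)C_{j-1,k}.
\]
The constant terms of the two series cancel. By induction, $\Theta_j\in\fI_{j-1}$, and $C_{j,k}$ is an analytic function of $(t,\Theta_1,\dots,\Theta_j)$ with values in $\fI_j$.

Let $U_0=e^{-t\cB_0}\Phi_t$ and $U_j=e^{-\Theta_j}U_{j-1}$. The identity $e^{-\Theta}\circ d(e^{\Theta})=\big(\int_0^1e^{-s\ad_\Theta}ds\big)\circ d\Theta$ gives
\[
dU_j=\sum_{k=1}^mC_{j,k}U_j\circ dY^k .
\]
For $j=r$ the coefficients preserve the line $\mathbb R\rho_0$. Hence $U_r\rho_0$ is a positive multiple of $\rho_0$, which proves the claim.
\end{proof}

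Suppose now that (T) holds on $V$, and let $P_a$ be the orthogonal projector onto $V_a\cap V_{a-1}^\perp$. Let $\mathcal D_0,\dots,\mathcal D_m$ be the maps on $\cA(V)$ obtained from $\cB_0,\dots,\cB_m$ by replacing each $X\in\{K,L_1,\dots,L_m\}$ with its block diagonal part $\sum_aP_aXP_a$. Set
\[
\mathcal N_k=\cB_k-\mathcal D_k,\qquad D_t=\exp\Big(\sum_{k=0}^mY^k_t\mathcal D_k\Big).
\]

\begin{theorem}\label{thm:exact}
Assume that (T) holds, with a chain of length $\ell$, on an invariant subspace $V$ containing the range of $\rho_0$. Then
\begin{equation}\label{finite}
\tilde\rho_t=D_t\sum_{j=0}^{2\ell-2}\sigma_j(t),\qquad
\sigma_0=\rho_0,\qquad
\sigma_{j+1}(t)=\sum_{k=0}^m\int_0^tD_s^{-1}\mathcal N_kD_s\,\sigma_j(s)\circ dY^k_s .
\end{equation}
Moreover, the product formula \eqref{product} holds with $r=2+\lceil\log_2\ell\rceil$. If all $\eta_k=1$, it holds with $r=1+\lceil\log_2\ell\rceil$.
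\end{theorem}
\begin{proof}
Let $\cA_q$ be the space of $\sigma\in\cA(V)$ such that $P_a\sigma P_b=0$ whenever $a+b>q$. Then $\cA_1=0$ and $\cA_{2\ell}=\cA(V)$. Since $K$ and the $L_k$ are block upper triangular, $\mathcal D_k$ preserves $\cA_q$, and $\mathcal N_k$ maps $\cA_q$ into $\cA_{q-1}$.

The map $\mathcal D_0$ acts separately on the blocks $P_a\sigma P_b$. By (T), each $\mathcal D_k$ with $k\geq1$ multiplies each block by a scalar. Hence the $\mathcal D_k$ commute, and
\[
d(D_t^{-1}\tilde\rho_t)=\sum_{k=0}^m(D_t^{-1}\mathcal N_kD_t)\,D_t^{-1}\tilde\rho_t\circ dY^k_t .
\]
The Picard series of this equation has terms $\sigma_j\in\cA_{2\ell-j}$. Thus $\sigma_{2\ell-1}=0$, which gives \eqref{finite}.

The maps induced by the $\cB_k$ on $\cA_q/\cA_{q-1}$ commute, so $\fI_1$ maps $\cA_q$ into $\cA_{q-1}$. By induction, $\fI_j$ lowers the index $q$ by $2^{j-1}$. It therefore vanishes on $\cA(V)$ as soon as $2^{j-1}\geq2\ell-1$, and Lemma~\ref{lem:product} applies.

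If all $\eta_k=1$, the elements of $\fg$ are the maps $\cM_X$ with $X$ in the real Lie algebra generated by $\hat K,L_1,\dots,L_m$. These generators commute on each $V_a/V_{a-1}$. The same argument, applied to the chain $(V_a)$, shows that $\fI_j$ vanishes on $\cA(V)$ when $2^{j-1}\geq\ell$.
\end{proof}

A single level of integration suffices under a commutation condition which extends the QND one. Set $L_k(t)=e^{-tK}L_ke^{tK}$.

\begin{proposition}\label{prop:one}
Assume that
\begin{equation}\label{selfcomm}
[L_j(s),L_k(t)]=0\qquad\text{for all }j,k\text{ and all real }s,t.
\end{equation}
Then $\dep(\rho_0)\leq1$ for every $\rho_0\in S$, and
\begin{equation}\label{one}
\tilde\rho_t=e^{tK}e^{\Xi_t}\big(e^{\mathcal C_t}\rho_0\big)e^{\Xi_t^\dagger}e^{tK^\dagger},
\end{equation}
where
\[
\Xi_t=\sum_{k=1}^m\int_0^t\Big(\sqrt{\eta_k}L_k(s)\,dY^k_s-\frac{\eta_k}2L_k(s)^2ds\Big),\qquad
\mathcal C_t=\sum_{k=1}^m(1-\eta_k)\int_0^t\cJ_{L_k(s)}\,ds .
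\]
\end{proposition}
\begin{proof}
The process $e^{-tK}\tilde\rho_te^{-tK^\dagger}$ solves a linear Stratonovich equation whose coefficients are linear combinations of $\cM_{L_k(t)}$, $\cM_{L_k(t)^2}$ and $\cJ_{L_k(t)}$. These maps commute at all times. The propagator is thus the exponential of the integrated coefficients, namely $\exp(\cM_{\Xi_t}+\mathcal C_t)$. The entries of $\Xi_t$ form a cascade of depth one.
\end{proof}

For $m=1$, $L=L^\dagger$ and $[H,L]=0$, we have $L(t)=L$, and \eqref{one} is the solution in \cite[Theorem III.2]{RAM}.

\section{Converse results and depth analysis}\label{sec:conv}
\subsection{The depth of a filter}
We first show that Lemma~\ref{lem:product} is optimal. The homomorphism argument of \cite{HM} does not apply directly, since $\Psi$ cannot be differentiated. We perturb the record instead. Step~1 below is the standard argument from the probabilistic proof of H\"ormander's theorem \cite[Section 2.3]{Nualart}.

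\begin{proposition}\label{prop:depth}
For every system \eqref{sme} and every $\rho_0\in S$,
\[
\dep(\rho_0)=\min\{r\geq0:\ \fI_r\rho_0\subset\mathbb R\rho_0\},\qquad \min\emptyset=\infty .
\]
\end{proposition}
\begin{proof}
One inequality is Lemma~\ref{lem:product}. For the other, assume \eqref{readout} for a cascade of depth $r$. The process $z_t=(t,x_t,\tilde\rho_t)$ solves $dz=\sum_{k=0}^mZ_k(z)\circ dY^k$, with
\[
Z_0(t,x,\sigma)=(1,a_0(t,x),\cB_0\sigma),\qquad
Z_k(t,x,\sigma)=(0,a_k(t,x),\cB_k\sigma)\quad(k\geq1).
\]
Let $J_t$ be the invertible fundamental matrix of the linearized equation along $z_t$, and set
\[
R_t=\operatorname{span}\{J_s^{-1}Z_k(z_s):\ 0\leq s\leq t,\ 1\leq k\leq m\}.
\]
Let $\mathfrak I_0$ be the ideal generated by $Z_1,\dots,Z_m$ in the Lie algebra of vector fields generated by $Z_0,\dots,Z_m$. Denote its derived series by $(\mathfrak I_j)$.

\emph{Step 1: almost surely, $Z(z_0)\in R_T$ for all $Z\in\mathfrak I_0$.}
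By Blumenthal's zero-one law, $\bigcap_{t>0}R_t$ is almost surely a deterministic subspace $R$. Since the dimension is finite, the stopping time $\zeta=T\wedge\inf\{t>0:R_t\neq R\}$ is positive. Fix $\xi\perp R$, and consider the smooth fields $Z$ such that, almost surely, $\langle\xi,J_t^{-1}Z(z_t)\rangle=0$ for $t<\zeta$. They form a vector space containing $Z_1,\dots,Z_m$. By It\^o's formula,
\[
d\big(J_t^{-1}Z(z_t)\big)=J_t^{-1}\Big([Z_0,Z]+\frac12\sum_{k=1}^m[Z_k,[Z_k,Z]]\Big)(z_t)\,dt+\sum_{k=1}^mJ_t^{-1}[Z_k,Z](z_t)\,dY^k_t .
\]
The martingale part shows that this space is stable under $[Z_k,\cdot]$ for $k\geq1$. The drift then shows that it is stable under $[Z_0,\cdot]$. It therefore contains $\mathfrak I_0$. Taking $t=0$ gives $Z(z_0)\in R\subset R_T$.

\emph{Step 2: almost surely, $(0,0,\Phi_TC\rho_0)\in J_TR_T$ for all $C\in\fI_r$.}
Every element of $\mathfrak I_0$ has the form $(0,v(t,x),C\sigma)$, where the block $v^i$ depends only on $t,x^1,\dots,x^{i-1}$. Indeed, this form is preserved by brackets with all the $Z_k$. If two such fields have $v^1=\dots=v^j=0$, then the first $j+1$ blocks of their bracket vanish. Hence $v=0$ on $\mathfrak I_r$.

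Sending such a field to $-C$ is a Lie algebra homomorphism from $\mathfrak I_0$ onto $\fI_0$, so it maps $\mathfrak I_r$ onto $\fI_r$. Step~1 now gives $(0,0,C\rho_0)\in R_T$ for $C\in\fI_r$. The equation for $x$ does not involve $\sigma$, so $J_T(0,0,C\rho_0)=(0,0,\Phi_TC\rho_0)$.

\emph{Step 3: perturbation of the record.}
Let $(h_i)_{i\geq1}$ be a basis of the $\mathbb R^m$-valued polynomials in $t$. For $c\in\mathbb R^p$, let $z^c$ be the solution driven by $Y_t+\int_0^t\sum_{i\leq p}c_ih_i(s)\,ds$.

An equation with smooth compactly supported coefficients has a solution which is $C^1$ in the initial condition, and its derivative solves the linearized equation \cite[Chapter V, Section 7]{Protter}. We treat $c$ as an additional constant coordinate and truncate the coefficients outside increasing compact sets. This gives a version of $c\mapsto z^c_T$ which is $C^1$ on a random open neighborhood of $0$. Its partial derivatives at $0$ are
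\[
\partial_iz_T=J_T\int_0^T\sum_{k=1}^mh_{i,k}(s)J_s^{-1}Z_k(z_s)\,ds .
\]
A continuous function orthogonal to all polynomials vanishes. Hence the vectors $\partial_iz_T$, $i\geq1$, span $J_TR_T$.

Let $\kappa$ be the largest integer such that $\operatorname{span}\{\partial_ix_T:i\geq1\}$ has dimension $\kappa$ with positive probability. Choose $p$ so that, on an event $\Omega_0$ of positive probability, this dimension is $\kappa$ and $\partial_1z_T,\dots,\partial_pz_T$ already span $J_TR_T$. Set
\[
f(c)=x^c_T,\qquad g(c)=\tilde\rho^{\,c}_T/\Tr\tilde\rho^{\,c}_T .
\]
For fixed $c$, the variables $f(c)$, $g(c)$ and $df(c)$ are obtained from $f(0)$, $g(0)$ and $df(0)$ by shifting the record. By the Cameron--Martin theorem, this shift preserves null sets. Thus $g(c)=\Psi(f(c))$ and $\operatorname{rank}df(c)\leq\kappa$ almost surely. By Fubini's theorem, for almost every record both properties hold for almost every $c$ near $0$.

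Fix such a record in $\Omega_0$ for which Step~2 also holds. Then $\operatorname{rank}df(0)=\kappa$, and Lemma~A.2 gives $\ker df(0)\subset\ker dg(0)$. Let $C\in\fI_r$. By Step~2, there is a direction in $\mathbb R^p$ along which the derivative of $f$ is zero and that of $\tilde\rho^{\,c}_T$ is $\Phi_TC\rho_0$. The derivative of $g$ vanishes in this direction, which means that $\Phi_TC\rho_0\in\mathbb R\Phi_T\rho_0$. Since $\Phi_T$ is invertible, $C\rho_0\in\mathbb R\rho_0$.
\end{proof}

In particular, a Borel formula at one time implies an analytic formula of the same depth at all times.

\begin{remark}
One cannot replace ``almost surely'' in \eqref{readout} by ``with probability at least $1-\varepsilon$''. Take $m=1$ and enumerate the rational points $(t_j,q_j)$ of $(0,T)\times\mathbb R$. Choose smooth bumps $\chi_j$ and smooth steps $\psi_j$ so that
$\int_0^T\chi_j(s)\psi_j(Y_s)ds=\mathbf 1_{\{Y_{t_j}>q_j\}}$ outside an event of probability $\varepsilon2^{-j}$. If $0<c_{j+1}\leq c_j/3$ and $c_j$ decreases fast enough, then $a(s,y)=\sum_jc_j\chi_j(s)\psi_j(y)$ is smooth. With probability at least $1-\varepsilon$, the single integral $\int_0^Ta(s,Y_s)ds$ determines all these indicators, and hence the whole record.
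\end{remark}

\subsection{Necessity of the triangular structure}
We now pass from superoperators to operators on the Hilbert space. The next lemma is a Perron--Frobenius type argument, in the spirit of \cite{EHK}. In it, $K,L_1,\dots,L_m$ are arbitrary operators on a finite-dimensional Hilbert space $V$, with no relation between them. The objects $\cL$, $\cB_k$ and $\fg$ are defined by the same formulas as before. We also use the positive map
\[
\cR=\int_0^1e^{t\cL}\,dt .
\]

Let $F\subsetneq F'$ be invariant subspaces. We identify $F'/F$ with $Q=F'\cap F^\perp$, with orthogonal projector $P$, and denote induced operators by a subscript $Q$. If $X$ preserves $F$ and $F'$, then $PXv=PXPv$ for $v\in F'$. It follows that
\begin{equation}\label{compress}
P(\mathcal T\tau)P=\mathcal T_Q(P\tau P),\qquad \tau\in\cA(F'),
\end{equation}
for $\mathcal T=\cM_X$ and $\mathcal T=\cJ_X$, and hence for sums, products and limits of such maps. We call $Q$ an \emph{irreducible factor} if no invariant subspace lies strictly between $F$ and $F'$.

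\begin{lemma}\label{lem:PF}
Suppose that $\fg$ preserves a subspace $\mathcal E\subset\cA(V)$ containing a positive definite operator, and that $\fg|_{\mathcal E}$ is solvable. Let $X$ be a polynomial in $K,L_1,\dots,L_m$ such that $\cM_X\in\fg$. Then, on every irreducible factor $Q$, the operator $X_Q$ is diagonalizable and all its eigenvalues have the same real part.
\end{lemma}
\begin{proof}
By Lie's theorem, the elements of $\fg$ are upper triangular in some basis of $\mathcal E\otimes\mathbb C$. So are $\cL=\cB_0+\frac12\sum_{k\geq1}\cB_k^2$ and $\cR$. Consider the positive maps
\[
\mathcal G_s=\cR\,e^{s\cM_X}\,\cR\,e^{-s\cM_X},\qquad s\in\mathbb R .
\]
In this basis, $\mathcal G_s$ has the same diagonal as $\cR^2$. Its spectral radius $\mu$ on $\mathcal E$ is therefore independent of $s$.

Choose $\sigma\in\mathcal E$ with $\sigma\geq I$. By positivity and \eqref{compress}, for every $j\geq1$,
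\begin{equation}\label{dom}
\Tr(\mathcal G_s^j\sigma)\geq\Tr(\mathcal G_s^jP)\geq\Tr\big((\mathcal G_s)_Q^jI_Q\big).
\end{equation}
Since $Q$ is irreducible, Lemma~A.1 shows that $\cR_Q\tau$ is positive definite for every nonzero $\tau\geq0$ on $Q$. By compactness, there is $c>0$ such that $\cR_Q\tau\geq c\Tr(\tau)I_Q$ for all $\tau\geq0$. Using this inequality twice gives
\[
(\mathcal G_s)_QI_Q\geq c^2\|e^{sX_Q}\|_F^2\,\|e^{-sX_Q}\|_F^2\,I_Q .
\]
We iterate, take $j$-th roots in \eqref{dom} and let $j\to\infty$. We obtain
\begin{equation}\label{bounded}
c^2\|e^{sX_Q}\|_F^2\,\|e^{-sX_Q}\|_F^2\leq\mu\qquad\text{for all }s .
\end{equation}
Two eigenvalues with different real parts would make the left side grow exponentially. So all real parts equal some $\alpha$. Then $\|e^{-sX_Q}\|_F\geq e^{-s\alpha}$, and \eqref{bounded} shows that $e^{s(X_Q-\alpha I)}$ is bounded. This excludes nontrivial Jordan blocks.
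\end{proof}

We return to the system \eqref{sme} and introduce the following spectral assumption.
\begin{itemize}
\item[(A)] The real span of the monitored $L_k$ is spanned by matrices whose distinct eigenvalues have distinct real parts.
\end{itemize}
It places no restriction on $H$ or on the unmonitored channels. It holds if the monitored operators have real spectrum, in particular if each is Hermitian or nilpotent. For an arbitrary $L$, the matrix $e^{i\varphi}L$ has the required property for all but finitely many phases $\varphi\in[0,2\pi)$. Hence (A) also holds for homodyne detection at generic phases, and for heterodyne detection, where both $L$ and $iL$ are monitored.

We are ready to prove the main result of the paper.

\begin{theorem}\label{thm:main}
Consider the filter \eqref{sme}.
\begin{itemize}
\item[(i)] Assume (A), and let $\rho_0\in S$. The filter is solvable by quadratures from $\rho_0$ if and only if (T) holds on $V(\rho_0)$.
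\item[(ii)] Assume that all $\eta_k>0$. The filter is solvable by quadratures from every $\rho_0\in S$ if and only if $K,L_1,\dots,L_m$ are simultaneously triangularizable. If they are not, the states from which it is solvable lie in a proper linear subspace of $\cA$.
\item[(iii)] Assume that all $\eta_k>0$. Then $\dep(\rho_0)\leq1$ for every $\rho_0\in S$ if and only if \eqref{selfcomm} holds.
\end{itemize}
When the equivalent conditions of (i) or (ii) hold, the solution is given by \eqref{finite}, and $\dep(\rho_0)\leq2+\lceil\log_2n\rceil$.
\end{theorem}
\begin{proof}
The sufficiency statements and the bound follow from Theorem~\ref{thm:exact} and Proposition~\ref{prop:one}. For necessity, set
\[
\mathcal E_0=\{\sigma\in\cA:\ \fI_\infty\sigma=0\}.
\]
This space is preserved by $\fg$, because $\fI_\infty$ is an ideal. The algebra $\fg$ acts on it through $\fg/\fI_\infty$, which is solvable since $[\fg,\fg]\subset\fI_0$. If $\dep(\rho_0)=r<\infty$, Proposition~\ref{prop:depth} gives $\fI_r\rho_0\subset\mathbb R\rho_0$. Then $\fI_{r+1}\rho_0=0$, so $\rho_0\in\mathcal E_0$.

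(i) Suppose that $\dep(\rho_0)<\infty$. Restrict all operators to $V=V(\rho_0)$, and put $\mathcal E=\mathcal E_0\cap\cA(V)$. This space contains $\cR\rho_0$, which is positive definite on $V$ by Lemma~A.1. Take a maximal chain of invariant subspaces of $V$, and let $Q$ be one of its quotients.

Let $X$ be one of the spanning matrices in (A), so that $\cM_X\in\fg$. By Lemma~\ref{lem:PF}, $X_Q$ is diagonalizable and its eigenvalues have a common real part. They are eigenvalues of $X$, so they coincide, and $X_Q$ is scalar. Hence every monitored $L_k$ is scalar on $Q$. This is (T).

(ii) It suffices to show that $\mathcal E_0=\cA$ implies triangularizability. In that case $\fg$ is solvable. Take a maximal chain of invariant subspaces of $\mathbb C^n$ and one of its quotients $Q$. By \eqref{compress}, the algebra $\fg_Q$ of the induced operators is a homomorphic image of $\fg$, so it is solvable. We now work on $Q$ and drop the subscript.

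Let $X$ be the commutator of two of the operators $K,L_1,\dots,L_m$, and suppose that $\cM_X\in[\fg,\fg]$. We claim that $X=0$. By Lie's theorem, $\cM_X$ is nilpotent. By Lemma~\ref{lem:PF} with $V=Q$ and $\mathcal E=\cA(Q)$, the operator $X$ is diagonalizable, and hence so is $\cM_X$ over $\mathbb C$. Thus $\cM_X=0$, so $X$ is scalar. Since $\Tr X=0$, the claim follows.

As all $\eta_k>0$, the claim applies to $X=[L_j,L_k]$. Hence the $L_k$ commute. By \eqref{comm}, it then applies to $X=[K,L_k]$. All the operators thus commute on $Q$, and they have a common eigenvector. Irreducibility forces $\dim Q=1$. Since this holds for every quotient, the chain is a complete flag.

(iii) Suppose that $\dep(\rho_0)\leq1$ for all $\rho_0$, and let $C\in\fI_1$. By Proposition~\ref{prop:depth}, every positive definite matrix is an eigenvector of $C$. An open set is not covered by finitely many proper eigenspaces, so $C$ is scalar. Being a sum of commutators, it is zero. Hence $\fI_0$ is abelian.

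Let $\mathfrak x=\{X:\cM_X\in\fI_0\}$. This real vector space contains all the $L_k$. The commutator of two of its elements is scalar and traceless, so $\mathfrak x$ is commutative. By \eqref{comm}, it is stable under $\ad_K$. It therefore contains every $L_k(t)=e^{-t\ad_K}L_k$, which gives \eqref{selfcomm}.
\end{proof}

For a Hermitian coupling, we obtain the converse of \cite[Theorem III.2]{RAM}, for each initial state separately.

\begin{corollary}\label{cor:herm}
Let $m=1$, $L=L^\dagger$ and $0<\eta\leq1$. If $[H,L]$ vanishes on $V(\rho_0)$, then $\dep(\rho_0)\leq1$. Otherwise $\dep(\rho_0)=\infty$.
\end{corollary}
\begin{proof}
Since $K=-iH-L^2/2$, the invariant subspaces are those preserved by $H$ and $L$. The first claim is Proposition~\ref{prop:one} on $V(\rho_0)$. Conversely, (A) holds, so a finite depth implies (T) on $V(\rho_0)$. As $H$ and $L$ are Hermitian, they preserve each $V_a\cap V_{a-1}^\perp$. On these subspaces $L$ is scalar, so it commutes with $H$.
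\end{proof}

\begin{remark}
The assumptions of Theorem~\ref{thm:main} cannot simply be dropped. Take $n=2$, $H=\sigma_x$ and one monitored channel $L=i\sigma_z$. Then (A) and (T) fail, but the filter started at $I/2$ is constant. Next take $H=0$, a monitored channel $i\sigma_z$, and unmonitored channels $E_{12}$ and $E_{21}$. Again (T) fails, but $\fg$ is abelian, so every state has depth at most one. Proposition~\ref{prop:depth} still applies to such systems.
\end{remark}

\subsection{Sharpness of the depth bounds}
Both bounds in Theorem~\ref{thm:exact} are attained with a single channel. For $n\geq2$, set
\begin{equation}\label{extremal}
\lambda_a=(1+i)2^a,\qquad \Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_n),\qquad
L=\Lambda+\sum_{a=1}^{n-1}E_{a,a+1}.
\end{equation}
Let $K$ be the upper triangular matrix with real diagonal such that $K+K^\dagger=-L^\dagger L$. It corresponds to the Hermitian matrix $H=i(K+\frac12L^\dagger L)$.

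\begin{theorem}\label{thm:sharp}
For this system and every $\rho_0\in S$ with $(\rho_0)_{nn}>0$,
\[
\dep(\rho_0)=
\begin{cases}
2+\lceil\log_2n\rceil&\text{if }0<\eta<1,\\
1+\lceil\log_2n\rceil&\text{if }\eta=1.
\end{cases}
\]
\end{theorem}
\begin{proof}
The upper bounds follow from Theorem~\ref{thm:exact}. For the lower bounds, choose an upper triangular $\Gamma$ with unit diagonal such that $\Gamma^{-1}L\Gamma=\Lambda$, and put $K'=\Gamma^{-1}\hat K\Gamma$. Then $[K',\Lambda]=\Gamma^{-1}[K,L]\Gamma$. This conjugation does not change the first superdiagonal of the strictly upper triangular matrix $[K,L]$. We have
\[
K_{aa}=-\tfrac12(|\lambda_a|^2+1-\delta_{a1}),\qquad K_{a,a+1}=-\bar\lambda_a,\qquad \lambda_{a+1}-\lambda_a=\lambda_a .
\]
Therefore
\begin{equation}\label{super}
\lambda_aK'_{a,a+1}=[K,L]_{a,a+1}=K_{aa}-K_{a+1,a+1}+\lambda_aK_{a,a+1}=\tfrac12(|\lambda_a|^2+\delta_{a1})\neq0 .
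\end{equation}

We conjugate all superoperators by $\cJ_\Gamma$. This replaces $\rho_0$ by $\rho'=\cJ_{\Gamma^{-1}}\rho_0$, which has the same $(n,n)$ entry. We also complexify $\fg$ and the $\fI_j$, keeping their names, and identify the matrix $E_{ab}$ with $e_a\otimes e_b$. Then
\[
\cB_1=\sqrt\eta\,(\Lambda\otimes I+I\otimes\bar\Lambda),\qquad
\cB_0=\Delta+\sum_{a<b}\big(K'_{ab}\,E_{ab}\otimes I+\bar K'_{ab}\,I\otimes E_{ab}\big),
\]
where $\Delta$ is diagonal, with entry $K'_{aa}+\bar K'_{bb}+(1-\eta)\lambda_a\bar\lambda_b$ at $e_a\otimes e_b$.

The nonzero summands of $\cB_0$ are eigenvectors of $\ad_{\cB_1}$, with eigenvalues $0$ and $\sqrt\eta(1\pm i)(2^a-2^b)$. These numbers are pairwise distinct. Each summand is thus obtained by applying a polynomial in $\ad_{\cB_1}$ to $\cB_0$, and it belongs to $\fg$. A summand with nonzero eigenvalue is a multiple of its bracket with $\cB_1$. It therefore lies in $\fI_0$, and then in $\fI_1$. By \eqref{super},
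\begin{equation}\label{units}
\Delta\in\fg,\qquad E_{a,a+1}\otimes I\in\fI_1,\qquad I\otimes E_{a,a+1}\in\fI_1 .
\end{equation}

We use the following observation. Suppose that $\fI_1$ contains $u_{1,2},\dots,u_{N-1,N}$, where the $u_{p,q}$ multiply like matrix units. From $u_{p,q}=[u_{p,o},u_{o,q}]$ for $p<o<q$, induction gives $u_{p,q}\in\fI_{1+j}$ whenever $q-p\geq2^j$. Set $\nu=\lceil\log_2n\rceil$, so that $2^{\nu-1}\leq n-1$.

Let $\eta=1$. The observation gives $E_{1n}\otimes I\in\fI_\nu$. This map sends $\rho'$ to a nonzero matrix with zero $(n,n)$ entry, which is not a multiple of $\rho'$. By Proposition~\ref{prop:depth}, $\dep(\rho_0)>\nu$.

Let $0<\eta<1$. The summands of $E_{a,a+1}\otimes I=\sum_bE_{a,a+1}\otimes E_{bb}$ are eigenvectors of $\ad_\Delta$, with eigenvalues
\[
K'_{aa}-K'_{a+1,a+1}+(1-\eta)(\lambda_a-\lambda_{a+1})\bar\lambda_b .
\]
These are distinct as $b$ varies. Since $\fI_1$ is an ideal, it contains each $E_{a,a+1}\otimes E_{bb}$. In the same way, it contains each $E_{bb}\otimes E_{a,a+1}$. We apply the observation to the $2n-1$ vectors
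\[
e_1\otimes e_1,\ e_2\otimes e_1,\ \dots,\ e_n\otimes e_1,\ e_n\otimes e_2,\ \dots,\ e_n\otimes e_n .
\]
As $2n-2\geq2^\nu$, we get $E_{1n}\otimes E_{1n}\in\fI_{1+\nu}$. This map sends $\rho'$ to $(\rho_0)_{nn}E_{11}$, which is not a multiple of $\rho'$. Hence $\dep(\rho_0)>1+\nu$.
\end{proof}

\begin{remark}
For $0<\eta<1$, the same commutators show that $\fI_1$ contains the matrix unit sending $e_n\otimes e_n$ to any other $e_a\otimes e_b$. In terms of the real algebra, this gives $\fI_0\rho_0+\mathbb R\rho_0=\cA$. By Steps 2 and 3 in the proof of Proposition~\ref{prop:depth}, applied with $r=0$ and without using \eqref{readout}, perturbations of the record move $\rho_T$ in all $n^2-1$ directions. Thus a filter may be solvable by quadratures without being confined to a deterministic manifold of lower dimension.
\end{remark}

\section{Examples}\label{sec:ex}
\subsection{A spin-$\frac12$ system}
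Consider a qubit with ground state $e_1$ and excited state $e_2$, subject to both a dispersive and a fluorescence measurement:
\[
H=\omega E_{22},\qquad L_1=\sqrt M\,E_{22},\qquad L_2=\sqrt\gamma\,E_{12},
\]
with $M,\eta_1>0$, $\gamma\geq0$ and $\eta_2\in[0,1]$. The couplings do not commute when $\gamma>0$, but (T) holds with $V_1=\mathbb Ce_1$. Put
\[
q_t=\exp\Big(\sqrt{\eta_1M}\,Y^1_t+i\omega t-\tfrac12\big(\gamma+(1+\eta_1)M\big)t\Big).
\]
Solving the It\^o form of \eqref{zakai} entry by entry gives
\begin{align*}
(\tilde\rho_t)_{22}&=(\rho_0)_{22}\exp\big(2\sqrt{\eta_1M}\,Y^1_t-(\gamma+2\eta_1M)t\big),\\
(\tilde\rho_t)_{12}&=q_t\Big((\rho_0)_{12}+\sqrt{\eta_2\gamma}\int_0^tq_s^{-1}(\tilde\rho_s)_{22}\,dY^2_s\Big),\\
(\tilde\rho_t)_{11}&=(\rho_0)_{11}+\gamma\int_0^t(\tilde\rho_s)_{22}\,ds+2\sqrt{\eta_2\gamma}\int_0^t\operatorname{Re}(\tilde\rho_s)_{12}\,dY^2_s .
\end{align*}

Now add a constant drive $\frac u2\sigma_y$ to $H$, with $u\neq0$. The only lines preserved by $L_1$ are $\mathbb Ce_1$ and $\mathbb Ce_2$, and $K$ preserves neither. Thus $V(\rho_0)=\mathbb C^2$ for all $\rho_0$, and (T) fails. Since (A) holds, Theorem~\ref{thm:main} shows that the filter is not solvable by quadratures from any initial state. For $\gamma=0$, this covers the controlled spin of \cite[Section V]{RAM} with a constant nonzero control. The same conclusion holds for $u=0$ and $\gamma>0$ if a thermal channel proportional to $E_{21}$ is added, however weak.

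\subsection{Interacting systems without gain}
Let $\hat N$ be an excitation number with eigenvalues $0,\dots,N$. Assume that $[H,\hat N]=0$ and that $[\hat N,L_k]=-q_kL_k$ for integers $q_k\geq0$. Assume also that each monitored $L_k$ with $q_k=0$ is a function of $\hat N$. Then $K$ commutes with $\hat N$, and the subspaces $\{\hat N\leq a-1\}$ satisfy (T) with $\ell=N+1$.

Theorem~\ref{thm:exact} solves the filter with depth at most $2+\lceil\log_2(N+1)\rceil$, whatever the interactions and the efficiencies. This includes the Kerr oscillator and the Bose--Hubbard and Tavis--Cummings models with loss and at most $N$ excitations, as well as the collective decay of $N$ spins. Torres \cite{Torres} used this triangular structure to solve the averaged Lindblad equation.

For $N=1$ and all $q_k=1$, we have $L_j(s)L_k(t)=0$. Formula \eqref{one} then applies, with arbitrary Hamiltonians inside the ground and excited subspaces. The fluorescent qubit of \cite{SR} is the simplest instance.

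\section{Conclusions and future works}\label{sec:concl}
We have extended the exact solution of \cite{RAM} from QND measurements to all finite-dimensional diffusive filters with constant coefficients satisfying the triangular condition (T). This condition is necessary for each initial state under (A). It is also necessary for solvability from all initial states when every channel is monitored. Under (T), the worst-case depth in dimension $n\geq2$ is exactly $2+\lceil\log_2n\rceil$, and it drops by one for perfect detection.

For the remaining systems and initial states, Proposition~\ref{prop:depth} decides solvability and gives the depth, but we have no description in terms of invariant subspaces. We also note that a small depth does not imply a small number of integrals. Natural next steps are to treat photon counting, and to use \eqref{finite} as a basis for projection filters when a feedback Hamiltonian breaks the triangular structure.

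\section*{Appendix}
We prove here two elementary facts used in Section~\ref{sec:conv}.

{\bf Lemma A.1.} \emph{For arbitrary matrices $K,L_1,\dots,L_m$ and $\tau\geq0$, the range of $\cR\tau$ is $V(\tau)$.}
\begin{proof}
Expanding $e^{t\cL}$ around $e^{t\cM_K}$ gives
\[
\cR\tau=\sum_{j\geq0}\ \sum_{k_1,\dots,k_j}\ \int_{t_i\geq0,\ t_0+\dots+t_j\leq1}A\tau A^\dagger\,dt_0\cdots dt_j,
\qquad A=e^{t_jK}L_{k_j}\cdots e^{t_1K}L_{k_1}e^{t_0K}.
\]
All terms are positive semidefinite. Hence $v\in\ker\cR\tau$ if and only if $v^\dagger A\tau=0$ for all these $A$. By expansion in $t_0,\dots,t_j$, this holds if and only if $v^\dagger w\tau=0$ for every word $w$ in $K,L_1,\dots,L_m$, including the empty word. Equivalently, $v\perp V(\tau)$.
\end{proof}

{\bf Lemma A.2.} \emph{Let $f$ and $g$ be $C^1$ maps from a neighborhood of $0\in\mathbb R^p$ to Euclidean spaces. Suppose that $g=\Psi\circ f$ almost everywhere for some map $\Psi$, and that $\operatorname{rank}df\leq\operatorname{rank}df(0)$ almost everywhere. Then $\ker df(0)\subset\ker dg(0)$.}
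\begin{proof}
The rank is lower semicontinuous, so the rank inequality holds everywhere and the rank is constant near $0$. By the constant rank theorem, there are local $C^1$ coordinates $(y,y')$ in which $f$ depends only on $y$, and $\ker df(0)$ consists of the $y'$-directions. By Fubini's theorem, for almost every $y$ the map $g(y,\cdot)$ is almost everywhere constant. By continuity, $g$ does not depend on $y'$.
\end{proof}

\end{document}
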